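# Sign Now or Be Asked Again: The Credible Commitments of Multiple Leaders

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which correlated strategies several leaders can agree to commit to when participation is voluntary, decisions are public and sequential, and threats must be credible. Castiglioni, Marchesi, and Gatti analyzed one protocol for this task. We consider *all* finite perfect-information protocols that are fixed in advance and let each leader remain a follower if she wishes. These may make a sign-up binding and may ask again after a refusal. We characterize their subgame perfect outcomes exactly, in every finite game. In almost every game with at least two strategies per leader, credibility is free: whatever can be sustained by non-credible threats can be sustained by credible ones, unless the game has a unique correlated equilibrium that is best for all leaders. We also determine when every agreement strictly above the leaders' punishment levels can be made the *only* equilibrium outcome. Finally, given a polynomial-time stability oracle, the optimal weighted welfare of credible agreements is computable in polynomial time, and an $\varepsilon$-optimal protocol can be run in polynomial time per move.

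## 1 Introduction

Commitment by a single leader is well understood [Conitzer and Sandholm, 2006; von Stengel and Zamir, 2010]. In particular, her best commitment to a correlated strategy solves a linear program, whatever the number of followers [Conitzer and Korzhyk, 2011]. With several leaders, a commitment is an agreement, and each leader may prefer to stay out of it.

Castiglioni, Marchesi, and Gatti [2019], henceforth CMG, model this choice by a preliminary stage in which leaders may publicly opt out and become followers. Their results expose a tension. *Stable* agreements are easy to optimize, but they rely on punishments that the remaining leaders might walk away from. *Perfectly stable* agreements are subgame perfect, but there are fewer of them, perfect stability is coNP-hard to verify, and CMG's optimization algorithm makes exponentially many oracle calls. Agreements that are also efficient after every defection may not exist. These findings concern a protocol in which opting out is final, while opting in can be reconsidered after each defection. They leave open what credibility itself costs, as opposed to the rules of that protocol.

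Earlier work does not answer this question. Folk theorems for programs, mediators, and commitment devices [Tennenholtz, 2004; Monderer and Tennenholtz, 2009; Kalai et al., 2010] have the players commit simultaneously. Nobody decides whether to join after seeing a refusal, and the desired outcome is typically one equilibrium among many. Sequential models use other instruments. Players may discard their own strategies [Dutta and Ishii, 2016; Deng and Conitzer, 2017], or pledge small side payments to reach welfare-maximizing improvements on a non-degenerate Nash equilibrium [Geffner et al., 2025]. Sequential mediation without binding commitments yields no folk theorem [Salcedo, 2013].

### Original Contributions

We keep CMG's commitment device and play stage, and let the agreement stage be any finite perfect-information game in which every leader can avoid being bound. An agreement is *credible* if it is a subgame perfect outcome of such a game.

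Our main result characterizes the credible agreements of every finite game (Theorem 1). A coalition can resist an agreement only if its members share their entire preference, their best outcomes, or their worst outcomes. This gives three explicit conditions per leader, which are necessary and sufficient. We obtain three further results.

- **Uniqueness.** If no leader gets her best feasible payoff in every correlated equilibrium, each feasible agreement strictly above the punishment levels is the only equilibrium outcome of some protocol. Theorem 2 gives the exact condition.
- **Credibility is generically free.** In almost every game with at least two strategies per leader, credible and stable agreements coincide, unless a unique correlated equilibrium is best for all leaders. In either case, every Pareto optimal stable agreement is credible (Theorem 3).
- **Computation.** The supremum of weighted welfare over all protocols takes quadratically many calls to CMG's stability oracle. With a polynomial-time oracle, an $\varepsilon$-optimal protocol runs in polynomial time per move (Theorem 4).

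The proofs use several older ideas. Signing some agents in order to threaten others is the divide-and-conquer method of contracting with externalities [Segal, 2003; Genicot and Ray, 2006], used here without money. Our chains of proposals follow the spirit of McKelvey's [1976] agenda theorem. Equivalent utilities and joint punishment levels come from repeated games [Abreu et al., 1994; Wen, 1994]. The protection that sequential moves give to players with common interests appears in [Lagunoff and Matsui, 1997; Takahashi, 2005].

Proofs not given in full in the text are in Appendices A–C.

## 2 Preliminaries

### 2.1 Games and Correlated Distributions

A finite game $G$ has players $N$, finite strategy sets $S_p$, and utilities $u_p$ on $S=\prod_p S_p$, extended linearly to $\Delta(S)$. A distribution $x\in\Delta(S)$ is *obedient* for $p$ if, for all $s_p,s'_p\in S_p$,

$$\sum_{s_{-p}}x(s_p,s_{-p})\big(u_p(s_p,s_{-p})-u_p(s'_p,s_{-p})\big)\ge 0.$$

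A *correlated equilibrium* (CE) is obedient for all players. Every finite game has one [Aumann, 1974].

A *Stackelberg game* (SG) $(G,L,F)$ partitions $N$ into leaders $L$ and followers $F$. For $T\subseteq L$, let $\mathcal Y_T$ be the set of distributions obedient for everyone in $F\cup T$. These are non-empty polytopes that shrink as $T$ grows, and $\mathcal Y_L$ is the set of CEs. We call the elements of $\mathcal Y=\mathcal Y_\varnothing$ *feasible*. A feasible distribution is *best* for $p$ if it maximizes $u_p$ on $\mathcal Y$, and *worst* for $p$ if it minimizes $u_p$ on $\mathcal Y$.

### 2.2 Stable and Perfectly Stable Agreements

In CMG's agreement stage, leaders choose Opt-In or Opt-Out in turn. A leader who opts out becomes a follower for good, and all remaining leaders are asked afresh. Each ordered set $\pi$ of defectors is assigned a distribution $x_\pi\in\mathcal Y_\pi$.

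The assignment is *stable* if $u_p(x_\varnothing)\ge u_p(x_{(p)})$ for all $p\in L$. It is *perfectly stable* if $u_p(x_\pi)\ge u_p(x_{\pi p})$ for all $\pi$ and $p\in L\setminus\pi$. The latter says that always opting in is a subgame perfect equilibrium (SPE). Let $\mathcal X^{\rm S}$ and $\mathcal X^{\rm PS}$ be the corresponding sets of distributions $x_\varnothing$. Thus

$$\mathcal X^{\rm S}=\Big\{x\in\mathcal Y: u_p(x)\ge\min_{y\in\mathcal Y_{\{p\}}}u_p(y)\ \text{ for all }p\in L\Big\}.$$

A *Stackelberg correlated equilibrium* (SCE) is a stable assignment whose $x_\varnothing$ is Pareto optimal for the leaders in $\mathcal X^{\rm S}$.

## 3 Voluntary Agreement Protocols

We now make the agreement stage part of the design.

**Definition 1.** A *protocol* is a finite game tree with perfect information. Each internal node belongs to a leader or to chance, and chance moves have positive probabilities. Each leaf is labeled $(B,x)$, where $B\subseteq L$ is the set of *bound* leaders and $x\in\mathcal Y_{L\setminus B}$. At this leaf, leader $p$ receives $u_p(x)$. The *outcome* of a behavioral strategy profile is the expected distribution at the leaf reached.

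The leaves summarize CMG's play stage. Bound leaders must follow the device's recommendations. The other players follow them because doing so is optimal. All our equilibrium statements, including those about uniqueness, take this behavior as given.

**Definition 2.** A protocol is *$T$-voluntary* if every $p\in T$ has a pure *safe strategy*, under which no leaf with $p\in B$ can be reached, whatever chance and the other leaders do. It is *voluntary* if it is $L$-voluntary.

**Definition 3.** A distribution is *credible* if it is the outcome of an SPE of some voluntary protocol. It is *uniquely credible* if it is the outcome of every SPE of some voluntary protocol. We denote the set of credible distributions by $\mathcal X^{\rm C}$.

**Remark 1.** CMG's agreement stage is voluntary, so $\mathcal X^{\rm PS}\subseteq\mathcal X^{\rm C}$. The protocols we construct also use only Opt-In and Opt-Out moves, and no chance moves. They differ in two ways: a leader who opts in may remain bound after another refuses, and a leader who refuses may be asked again.

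**Example 1.** Let $L=\{1,2\}$, $F=\varnothing$, and $k>1$, with leader 1 choosing the row.

| | Wait | Punish |
|---|---|---|
| **Keep** | $3,\ 1$ | $1,\ 0$ |
| **Give** | $2,\ k+1$ | $0,\ k$ |

Keep and Wait are strictly dominant. In a perfectly stable assignment, $x_{(1)}$ recommends Keep and gives leader 2 at least her CE payoff, so it is (Keep, Wait). Hence $u_1(x_\varnothing)\ge3$, and $\mathcal X^{\rm PS}$ contains only (Keep, Wait), with welfare $4$.

Now ask leader 2 first, and play the CE if she refuses. If she accepts, bind her and ask leader 1. Play (Keep, Punish) if leader 1 refuses and (Give, Wait) otherwise. Both strictly prefer to accept, and the welfare is $k+3$. The choice of protocol can therefore change welfare by an arbitrarily large factor.

## 4 On the Set of Credible Agreements

Leaders $p$ and $q$ are *equivalent* if $u_q=\alpha u_p+\beta$ on $\mathcal Y$ for some $\alpha>0$ and $\beta\in\mathbb R$. We associate three coalitions with each leader $p$:

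- $[p]$, her *class*, consists of the leaders equivalent to her;
- $[p]^+$ consists of the leaders with the same set of best distributions;
- $[p]^-$ consists of the leaders with the same set of worst distributions.

Her *punishment level* is $m_p=\min\{u_p(y):y\in\mathcal Y_{[p]}\}$.

**Definition 4.** A non-empty $A\subseteq L$ *vetoes* $x\in\mathcal Y$ if there is a set $Z$, with $\mathcal Y_A\subseteq Z\subseteq\mathcal Y\setminus\{x\}$, such that each member of $A$ strictly prefers every element of $Z$ to every element of $\mathcal Y\setminus Z$.

**Theorem 1.** *For every SG and every $x\in\mathcal Y$, the following are equivalent.*

*(a) $x$ is credible.*

*(b) No coalition vetoes $x$.*

*(c) For every leader $p$:*

- *(C1) $u_p(x)\ge m_p$;*
- *(C2) if every element of $\mathcal Y_{[p]^+}$ is best for $p$, then $x$ is best for $p$;*
- *(C3) if no element of $\mathcal Y_{[p]^-}$ is worst for $p$, then $x$ is not worst for $p$.*

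*Proof sketch.* If $A$ vetoes $x$, backward induction keeps the outcome in $Z$ as long as all members of $A$ can still avoid being bound.

For sufficiency, we use induction on the number of classes not yet bound. Once one class has signed, the induction hypothesis implements the target. That class will sign if refusal leads to an outcome it likes less. It is therefore enough to reach $x$ by a chain of proposals, each preferred to its predecessor by *some* class. Two non-equivalent classes can take turns along a zigzag that drifts in any direction, even one that harms both. Only a common best outcome can stop the chain from starting, and only a common worst outcome can stop it from reaching its target. ∎

Condition (C3) cannot be dropped, and $\mathcal X^{\rm C}$ need not be closed.

**Example 2.** Three leaders, with no followers, each choose $0$ or $1$. Payoffs are $(1,2,3)$ at $000$, $(3,2,1)$ at $111$, and zero elsewhere. Every distribution satisfies (C1) and (C2). All three leaders have the same worst distributions, namely those that never recommend a unanimous profile. None of these is a CE, because a dissenter would gain by switching. The credible distributions are exactly those under which unanimity has positive probability.

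Next, we turn to uniqueness. A non-empty $A\subseteq L$ is *sated* if every element of $\mathcal Y_A$ is best for every member of $A$.

**Theorem 2.** *Suppose that $O=\{x\in\mathcal Y:u_p(x)>m_p\text{ for all }p\in L\}$ is non-empty. Every element of $O$ is uniquely credible if and only if no coalition is sated. In particular, this holds if, for each leader, some CE is not best for her.*

## 5 Credible Agreements and Other Solution Concepts

Remark 1 and (C1) give $\mathcal X^{\rm PS}\subseteq\mathcal X^{\rm C}\subseteq\mathcal X^{\rm S}$. By Example 1, the first inclusion can hide an unbounded gap. Generically, the second is an equality apart from one case.

**Theorem 3.** *Suppose that each leader has at least two strategies, exactly one best distribution, and exactly one worst distribution, and that no two leaders are equivalent.*

1. *If $G$ has a unique CE $e$, and $e$ is best for all leaders, then $\mathcal X^{\rm C}=\{e\}$.*
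2. *Otherwise, $\mathcal X^{\rm C}=\mathcal X^{\rm S}$.*

*In both cases, the distribution $x_\varnothing$ of every SCE is credible. For any fixed strategy sets with at least two strategies per leader, and any followers' utilities, the hypotheses hold for Lebesgue-almost all leaders' utilities.*

CMG also show that perfect stability can be incompatible with efficiency for the remaining leaders after every defection. With binding sign-ups, a protocol that stops at the first refusal avoids this conflict.

**Proposition 1.** *Every SG has a voluntary protocol with an SPE that binds all leaders, and in which every leaf $(B,x)$ has $x$ Pareto optimal for $B$ in $\mathcal Y_{L\setminus B}$.*

*Proof.* Let $L=\{1,\dots,\ell\}$, and let $x^0$ be a CE. Let $x^j$ maximize $\sum_{p\le j}u_p(y)$ over $y\in\mathcal Y_{\{j+1,\dots,\ell\}}$, subject to $u_p(y)\ge u_p(x^{j-1})$ for $p\le j$. The point $x^{j-1}$ is feasible, and $x^j$ is Pareto optimal for $\{1,\dots,j\}$. Ask the leaders in order. Stop at $(\{1,\dots,j-1\},x^{j-1})$ if $j$ refuses, and at $(L,x^\ell)$ if all accept. Since $u_j(x^\ell)\ge u_j(x^{j-1})$, always accepting is an SPE. ∎

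## 6 Computational Complexity of Credible Agreements

CMG's *stability oracle* maximizes a linear combination of the utilities over $\mathcal Y_T$, for a given $T\subseteq L$. It allows constraints $u_p(x)\ge u_p(x^p)$, for given distributions $x^p$ and leaders $p\notin T$. Like CMG, we assume that its outputs have size polynomial in the size of the game. We also assume that payoffs of pure profiles are rational and computable in polynomial time.

Linear programming gives a polynomial-time oracle for normal-form games. CMG give one for anonymous games, symmetric games, and graphical and polymatrix games of bounded treewidth.

For rational $\lambda\in[0,1]^L$, let $f_\lambda=\sum_{p\in L}\lambda_pu_p$ and $\mathrm{OPT}=\sup_{x\in\mathcal X^{\rm C}}f_\lambda(x)$.

**Theorem 4.** *The value $\mathrm{OPT}$ can be computed with $O(|L|^2)$ oracle queries and polynomial additional time. If the oracle runs in polynomial time, then for every $\varepsilon\in(0,1)$ there is a voluntary protocol with the following properties.*

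1. *It has an SPE of value at least $\mathrm{OPT}-\varepsilon$, on whose path each leader is asked once and opts in.*
2. *An algorithm runs it, on and off that path, with memory and time per move polynomial in the input size and $\log(1/\varepsilon)$.*

For comparison, CMG's algorithm for the smaller set $\mathcal X^{\rm PS}$ makes $|L|2^{|L|-1}+1$ queries.

Our protocols may last a long time after repeated refusals. For some credible agreements, this is unavoidable.

**Proposition 2.** *For every $k\ge1$, there is a $3\times3$ SG with $O(k)$-bit payoffs and a uniquely credible distribution that is not an SPE outcome of any voluntary protocol of height less than $2^k/6$.*

*Proof.* Let $\beta=2^{-k}$. Two leaders each choose Idle, Gift, or Harm, and the effects add up. Idle has no effect. Gift costs its user $\beta$ and gives the other leader $2\beta$. Harm costs both leaders $1$. Idle is strictly dominant, so the unique CE pays $(0,0)$. It is best for neither leader, and $m_1=m_2=-1$. By Theorem 2, the even mixture of (Harm, Idle) and (Idle, Idle) is uniquely credible. It pays $-1/2$ to each leader.

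We claim that every SPE of a voluntary protocol of height $h$ pays each leader at least $-3\beta h$. A voluntary leaf is a CE. At a chance node, all subtrees are voluntary. At a leader's node, her safe move leads to a voluntary subtree, so by induction she gets at least $-3\beta(h-1)$. Since $|u_1-u_2|\le3\beta$ everywhere, the claim follows. A payoff of $-1/2$ thus requires $h\ge1/(6\beta)$. ∎

## 7 Discussion

Once the protocol can be chosen, public sequential decisions and subgame perfection cost very little. In generic games, CMG's tractable solution concept, the SCE, has a credible implementation.

The results also carry a warning. In Proposition 2, backward induction leads both leaders to sign an agreement that is worse for each than their dominant-strategy equilibrium. The right to refuse thus protects much less than the right to withdraw in CMG's protocol, which guarantees each leader at least her lowest CE payoff.

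We assumed that the designer knows the game and can commit to the protocol. It remains open what is credible with private information, or when the leaders themselves choose the next proposal.

## A Omitted Proofs for Section 4

For $T\subseteq L$, let $\mathcal C(T)$ be the set of SPE outcomes of $T$-voluntary protocols. Let $\mathcal U(T)$ consist of the distributions that are the only SPE outcome of some such protocol. One may think of the leaders outside $T$ as having already signed. Single-leaf protocols give

$$\mathcal Y_T\subseteq\mathcal U(T)\subseteq\mathcal C(T)\subseteq\mathcal Y,$$

with equality throughout when $T=\varnothing$. We use the following notation.

- $e$ is a fixed CE, and $c_p$ is leader $p$'s lowest CE payoff. Thus $m_p\le c_p\le u_p(e)$.
- $b^p\in\mathcal Y_{[p]}$ attains $m_p$, and $h^p$ is best for $p$.
- $O_T=\{x\in\mathcal Y:u_p(x)>m_p\text{ for all }p\in T\}$.
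- A *group* is a possibly empty union of classes.
- A *bloc* is a sated coalition whose members have the same set of best distributions.

**Lemma 1.** *Let $T'\subseteq T\subseteq L$ and $x\in\mathcal C(T')$. Suppose that each $r\in T\setminus T'$ has some $y^r\in\mathcal C(T)$ with $u_r(y^r)\le u_r(x)$. Then $x\in\mathcal C(T)$. The same holds with $\mathcal U$ in place of $\mathcal C$ if the inequalities are strict.*

*Proof.* Ask the leaders in $T\setminus T'$ one at a time. At the first refusal, say by $r$, continue with the $T$-voluntary protocol for $y^r$. If all accept, continue with the $T'$-voluntary protocol for $x$.

A leader in $T'$ has a safe strategy in every continuation. A leader in $T\setminus T'$ can refuse if asked, and then use her safe strategy in whichever refusal continuation is reached. Hence the protocol is $T$-voluntary.

Accepting, together with the given continuation equilibria, is an SPE with outcome $x$. In the strict version, the continuation outcomes are unique, and backward induction forces everyone to accept. ∎

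The next lemma is the core of the construction.

**Lemma 2.** *Let $T$ be a group with $m_p<c_p$ for all $p\in T$.*

*(i) If $T$ contains no bloc, then $O_T\subseteq\mathcal C(T)$.*

*(ii) If $T$ contains no sated coalition, then $O_T\subseteq\mathcal U(T)$.*

*Proof.* We use induction on the number of classes in $T$. The hypotheses pass to subgroups, and the empty group is trivial. If $T=[p]$, apply Lemma 1 with $T'=\varnothing$ and threat $b^p\in\mathcal Y_T$.

Suppose that $T$ has at least two classes. For $p\in T$, the induction hypothesis applies to $O_{T\setminus[p]}\supseteq O_T$. Lemma 1 with $T'=T\setminus[p]$ then gives the rule

$$y\in\mathcal C(T),\quad w\in O_T,\quad u_p(y)\le u_p(w)\text{ for some }p\in T\quad\Longrightarrow\quad w\in\mathcal C(T).\tag{1}$$

In case (ii), the rule holds with $\mathcal U$ and a strict inequality.

For $r\in T$, the function $u_r$ is non-constant on $\mathcal Y$, because $m_r<c_r$. Rescale it to have range $[0,1]$ there. Put $\eta=\frac12\min_{r\in T}(c_r-m_r)$ and $e[v]=(1-\eta)e+\eta v$. For every $v\in\mathcal Y$ and $r\in T$, we have $u_r(e[v])\ge m_r+\eta$. Thus $e$ and $e[v]$ belong to $O_T$.

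*Starting the chain.* We find $p\in T$, $y\in\mathcal C(T)$, and $z\in O_T$ such that

$$\gamma:=u_p(z)-u_p(y)>0.$$

If $T$ is not sated, there is $p\in T$ such that a minimizer $y$ of $u_p$ on $\mathcal Y_T$ has $u_p(y)<1$. Since also $u_p(y)\le u_p(e)$, we can take $z=e[h^p]$. Here $y\in\mathcal U(T)$, as case (ii) requires.

If $T$ is sated, we are in case (i). Since $T$ is not a bloc, some $v\in\mathcal Y$ is best for one member $r$ and not for another member $p$. The CE $e\in\mathcal Y_T$ is best for both. Put $y=e[v]$ and $z=e$. Then $u_r(y)=u_r(e)$, so $y\in\mathcal C(T)$ by (1). Moreover, $u_p(y)<u_p(z)$.

*Finding a disagreement.* Choose $q\in T\setminus[p]$. The gradients $g_p$ and $g_q$ of the two utilities within the affine hull of $\mathcal Y$ are non-zero and not positively proportional. By the Cauchy–Schwarz inequality, the direction $g_p/\|g_p\|-g_q/\|g_q\|$ strictly increases $u_p$ and strictly decreases $u_q$. Moving along it from a relative interior point, we obtain $a,a'\in\mathcal Y$ and $\theta>0$ with

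$$u_p(a')\ge u_p(a)+\theta,\qquad u_q(a)\ge u_q(a')+\theta.\tag{2}$$

*Building the chain.* Fix a target $x\in O_T$. Choose $\sigma\in(0,1]$ such that $u_r(x)$ and $u_r(z)$ are at least $m_r+\sigma$ for all $r\in T$. Let $x'=(1-\frac\sigma2)x+\frac\sigma2b^p$. Then

$$u_r(x')\ge m_r+\sigma/2\quad(r\in T),\qquad u_p(x')\le u_p(x)-\sigma^2/2.$$

Choose $0<\delta\le\min\{\sigma^2/4,\gamma/2\}$ and an integer $K>1/(\delta\theta)$. For $k=0,\dots,K$, define

$$w^k=(1-\delta)\Big[\Big(1-\frac kK\Big)z+\frac kKx'\Big]+\delta a^k,$$

where $a^k=a$ for even $k$ and $a^k=a'$ for odd $k$. Every $w^k$ belongs to $O_T$, because

$$u_r(w^k)\ge m_r+\sigma/2-\delta\ge m_r+\sigma/4\quad(r\in T).\tag{3}$$

In the sequence $y,w^0,\dots,w^K,x$, each term is strictly preferred to its predecessor by $p$ or by $q$:

- At the first step, $u_p(w^0)\ge u_p(z)-\delta>u_p(y)$.
- From $w^{k-1}$ to $w^k$, the bracket changes $u_p$ and $u_q$ by at most $1/K<\delta\theta$. By (2), $p$ strictly gains for odd $k$, and $q$ strictly gains for even $k$.
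- At the last step, $u_p(w^K)\le u_p(x')+\delta<u_p(x)$.

Repeated use of (1), or of its strict version, proves both claims. ∎

We now reach the boundary. Let $D_T$ be the set of $x\in\mathcal Y$ that satisfy (C1) and (C3) for all $p\in T$.

**Lemma 3.** *If a group $T$ contains no bloc and $m_p<c_p$ for all $p\in T$, then $D_T\subseteq\mathcal C(T)$.*

*Proof.* We again use induction on the number of classes. The cases of zero and one class are as in Lemma 2. With at least two classes, the induction hypothesis and Lemma 1 give rule (1) for every $w\in D_T$.

Fix $x\in D_T$ and write $\phi(w)=(u_r(w)-u_r(x))_{r\in T}$. If some coordinate of $\phi(e)$ is non-positive, apply (1) with $y=e$. We may therefore assume that $\phi(e)$ lies in the open positive orthant.

*Case 1: some $w\in\mathcal Y$ has $\phi(w)\ge0$, with $\phi_p(w)=0$ and $\phi_q(w)>0$ for some $p,q\in T$.* Since $\phi(w)\ge0$, we have $w\in D_T$. For small $t>0$, the distribution $(1-t)x+te$ belongs to $O_T$ and gives $q$ less than $w$ does. It is in $\mathcal C(T)$ by Lemma 2. Rule (1) gives $w\in\mathcal C(T)$ through $q$, and then $x\in\mathcal C(T)$ through $p$.

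*Case 2: there is no such $w$.* The convex set $\phi(\mathcal Y)$ then meets the boundary of the orthant only at $0$. We claim that all its other points lie in the open orthant.

Suppose that $\phi(w)\ne0$ does not. Whenever $\phi(v)$ is in the open orthant, the segment from $\phi(v)$ to $\phi(w)$ meets the boundary, and hence passes through $0$. So $\phi(v)$ lies on the line spanned by $\phi(w)$. This applies to $v=e$. It also applies to $v=(1-t)e+tv'$, for any $v'\in\mathcal Y$ and small $t>0$. Consequently, $\phi(\mathcal Y)$ lies on the line spanned by the positive vector $\phi(e)$. All members of $T$ are then equivalent, a contradiction.

By the claim, the members of $T$ have the same worst distributions, and $x$ is one of them. Fix $p\in T$, so that $T\subseteq[p]^-$. By (C3), some $y\in\mathcal Y_{[p]^-}\subseteq\mathcal Y_T\subseteq\mathcal C(T)$ is worst for $p$. Rule (1) gives $x\in\mathcal C(T)$. ∎

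**Proof of Theorem 1.**

*(a) implies (b).* Suppose that $A$ vetoes $x$ through $Z$. The set $Z$ is convex, because a mixture cannot be strictly worse than all its components. We show, by induction on height, that every SPE outcome of an $A$-voluntary protocol is in $Z$.

If the root is a leaf, its distribution belongs to $\mathcal Y_A\subseteq Z$. If the root belongs to chance or to a leader outside $A$, all its subtrees are $A$-voluntary, and convexity applies. If it belongs to $q\in A$, her safe move leads to an $A$-voluntary subtree, whose equilibrium outcome $z$ is in $Z$. The outcome at the root gives $q$ at least $u_q(z)$, so it is in $Z$ too. Since $x\notin Z$, it is not credible.

*(b) implies (c).* If (C1) fails, $[p]$ vetoes $x$ through $\{y\in\mathcal Y:u_p(y)\ge m_p\}$. If (C2) fails, $[p]^+$ vetoes it through the set of $p$'s best distributions. If (C3) fails, $[p]^-$ vetoes it through the set of feasible distributions that are not worst for $p$.

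*(c) implies (a).* Let $T=\{p\in L:u_p(x)<c_p\}$. This is a group, and (C1) gives $m_p<c_p$ on it. Suppose that it contains a bloc $A$, and take $p\in A$. Then $A\subseteq[p]^+$, so every element of $\mathcal Y_{[p]^+}\subseteq\mathcal Y_A$ is best for $p$. By (C2), so is $x$, which contradicts $u_p(x)<c_p$.

Lemma 3 therefore gives $x\in\mathcal C(T)$. Each leader outside $T$ weakly prefers $x$ to her lowest-paying CE, which belongs to $\mathcal C(L)$. Lemma 1 gives $x\in\mathcal C(L)$. ∎

**Proof of Theorem 2.**

*If.* Let $x\in O$ and $T=\{p\in L:u_p(x)\le c_p\}$. This is a group on which $m_p<c_p$, so $x\in\mathcal U(T)$ by Lemma 2(ii). Each other leader strictly prefers $x$ to some CE. The strict version of Lemma 1 gives $x\in\mathcal U(L)$.

*Only if.* Let $A$ be sated. We show by induction that every $A$-voluntary protocol has an SPE whose outcome is best for all members of $A$. At a leaf, this is the definition of being sated. At an internal node, select such SPEs in the $A$-voluntary subtrees, and arbitrary SPEs in the others. If the mover is in $A$, let her take her safe move, which is optimal because it gives her the maximum payoff. Otherwise, all subtrees are $A$-voluntary, and any optimal move or chance lottery preserves the property.

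Now take $x\in O$ and $p\in A$. For small $t>0$, the distribution $(1-t)x+tb^p$ belongs to $O$ and is not best for $p$. It is therefore not uniquely credible.

The last assertion holds because every CE belongs to every $\mathcal Y_A$. ∎

## B Omitted Proofs for Section 5

**Proof of Theorem 3.** All classes are singletons, so (C1) defines $\mathcal X^{\rm S}$.

Every $x\in\mathcal X^{\rm S}$ satisfies (C3). Indeed, suppose that $x$ is worst for $p$. For each $q\in[p]^-$, it is the only worst distribution, and $u_q(b^q)=m_q\le u_q(x)$. Hence $x=b^q\in\mathcal Y_{\{q\}}$. It follows that $x\in\mathcal Y_{[p]^-}$, so the premise of (C3) is false.

The premise of (C2) says that $\mathcal Y_{[p]^+}=\{h^p\}$. Suppose that some leader $r$ lies outside $[p]^+$. Fix either of two strategies for $r$, and take a CE of the game among the other players. This gives two distinct points of $\mathcal Y_{[p]^+}$. The premise thus holds exactly when $[p]^+=L$ and $h^p$ is the unique CE.

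Both cases now follow from Theorem 1. In the first case, $e$ is also the only Pareto optimal point of $\mathcal X^{\rm S}$. This proves the assertion about SCEs.

For genericity, note that $\mathcal Y$ does not depend on the leaders' utilities. Outside finitely many hyperplanes, each $u_p$ takes distinct values at the vertices of $\mathcal Y$, and so has a unique maximizer and minimizer. Every pure profile of the leaders can be completed by a CE among the followers. Hence $\mathcal Y$ projects onto $\Delta(\prod_{p\in L}S_p)$, and has dimension at least three when $|L|\ge2$. Two leaders therefore have proportional gradients on $\mathcal Y$ only for a null set of utilities. ∎

## C Omitted Proofs for Section 6

**Proof of Theorem 4.**

*Computing the value.* With $O(|L|)$ queries, find a best distribution, a worst distribution, and a lowest-paying CE for each leader. Leaders whose utilities are constant on $\mathcal Y$ form one class. Rescale the other utilities to have range $[0,1]$, keeping $f_\lambda$ unchanged. Two of these leaders are equivalent exactly when their rescaled utilities coincide on $\mathcal Y$, which two queries decide.

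For each pair $p,r$, minimize $u_p$ over $\mathcal Y$ subject to $u_r(x)\ge u_r(h^r)$. This decides whether every distribution best for $r$ is best for $p$, and supplies a witness if not. We now know all the sets $[p]$ and $[p]^+$. Two more queries per leader give $b^p$ and decide the premise of (C2).

Conditions (C1) and (C2) are constraints of the forms $u_p(x)\ge u_p(b^p)$ and $u_p(x)\ge u_p(h^p)$. One more query finds a maximizer $x^*$ of $f_\lambda$ subject to them. For $t\in(0,1]$, the distribution $x_t=(1-t)x^*+te$ satisfies (C1) and (C2), because both of its components do. It also satisfies (C3): if $x_t$ is worst for $p$, then so is $e\in\mathcal Y_{[p]^-}$. By Theorem 1, $\mathrm{OPT}=f_\lambda(x^*)$.

*Defining the protocol.* Let $t$ be the largest power of two not exceeding $\varepsilon/(1+f_\lambda(x^*)-f_\lambda(e))$. Then $f_\lambda(x_t)\ge\mathrm{OPT}-\varepsilon$. Put $T=\{p\in L:u_p(x_t)<c_p\}$. As in the proof of Theorem 1, this group contains no bloc. Its members satisfy

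$$u_p(x_t)-m_p\ge t(c_p-m_p)>0.$$

Sign up the leaders in $L\setminus T$ by Lemma 1, and continue with the protocol of Lemma 2(i) for $x_t$.

That protocol starts at the end of its chain. At each link, it asks the class that prefers the current proposal to its predecessor. A refusal moves one step back along the chain. If the whole class accepts, it is removed from $T$, and a new chain is built with the current proposal as its target. On the equilibrium path, the target never changes, and each leader is asked once.

*Running the protocol.* A chain is never revisited after a class accepts. It thus suffices to store $T$, the target, the parameters of one chain, and the current position. At most $|L|$ chains are built along any play.

Starting a chain takes at most $|L|$ further queries, which minimize the members' utilities on $\mathcal Y_T$. If $T$ is sated, the witness $v$ has already been computed. To obtain (2), take five known distributions: a best and a worst one for each of $p$ and $q$, and one at which their rescaled utilities differ. On the convex hull of these points, the two utilities are still non-constant and non-equivalent. A linear program of constant dimension therefore finds $a$, $a'$, and $\theta>0$.

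It remains to bound the precision. The numbers $\eta$, $\gamma$, and $\theta$ do not depend on the target. They are positive rationals of polynomial bit length, so they are at least $2^{-P}$, for one polynomial $P$ in the size of the game. Choose $\sigma$, $\delta$, and $1/K$ to be the largest admissible powers of two.

By (3), the next target exceeds each remaining punishment level by at least $\sigma/4$, or by at least $\eta$ if it is $e[v]$. Hence the next value of $\sigma$ is at least $\min\{\sigma/4,2^{-P-1}\}$. Along any play,

$$\log(1/\sigma),\ \log(1/\delta),\ \log K=O\big(P+|L|+\log(1/t)\big).$$

Each proposal is thus a convex combination of polynomially many oracle outputs, and each new chain adds only polynomially many bits to a common denominator of the weights. The stored state has polynomial size, and the next move or leaf label is computable in polynomial time. ∎
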